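# The Worst-Case Price of One Unlabeled Sample in Hash Function Learning via Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** The \*SHL framework of Huang, Georgiopoulos and Anagnostopoulos learns a $B$-bit hash function and $G$ codewords by alternating Support Vector Machine (SVM) training with discrete updates. We study how many iterations can pass before these updates stop, for a single kernel and exact block minimization. On labeled data the worst case is $\Theta(2^G)$, whatever the code length. One unlabeled sample raises it to $2^{(1+o(1))B(G-\log_2B)}$, as $B\to\infty$ with $G\ge3\lceil\log_2B\rceil+8$. To first order in the exponent, this is the number of all codebooks up to permuting and negating bits. The lower bounds use the linear kernel and polynomially many samples which, up to a common scale, have integer entries between $-4$ and $4$. The first bound also holds with probability at least $1-(3/4)^B$ from a random codebook, while the second uses a chosen initialization.

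**Keywords:** Hash Function Learning, Codeword, Support Vector Machine, Iteration Complexity

## 1 Introduction

Learned binary codes make similarity search in large databases fast and cheap to store. Because the codes are discrete, they are often trained by alternating between continuous and combinatorial steps. An example is \*Supervised Hash Learning (\*SHL) of Huang et al. [1], which keeps one codeword per class and trains one SVM per bit. Its authors name two advantages: training is efficient, and the same algorithm handles labeled and unlabeled samples. Efficiency is supported by a cost of $\mathcal O(BN^3)$ per iteration on $N$ samples, an estimate repeated in the extended version [2]. We know of no earlier analysis of the number of iterations.

Related work falls into two groups. The first concerns alternating methods. Retraining an SVM on its own predictions was considered for clustering in [3], and convergence of the concave-convex procedure is analyzed in [4]. The closest lower bounds are for $k$-means. Arthur and Vassilvitskii [5] proved a superpolynomial one, and Vattani [6] obtained $2^{\Omega(k)}$ iterations in the plane, using gadgets that reset one another. The second group concerns path-following methods. Klee and Minty [7] made the simplex method visit every vertex of a cube, and Gärtner, Jaggi and Maria [8] constructed exponentially long SVM regularization paths. None of these results covers codeword updates.

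In this paper we show that the two advantages of \*SHL conflict in the worst case. On labeled data the bits evolve independently. For $G\ge3$, the largest possible number of iterations that change the codebook then lies between $2^{G-2}-1$ and $2^{G-1}-1$. With one unlabeled sample, $B\ge4$ and $G\ge3\lceil\log_2B\rceil+8$, a suitable initialization leads to at least
$$2^{(B-3)(G-\lceil\log_2B\rceil-5)}$$
such iterations, and this exponent is asymptotically optimal as $B\to\infty$. The unlabeled sample only alternates between two classes, yet this suffices to join the bits into one long counter. The examples need no large numbers in the data, so they also rule out pseudo-polynomial bounds.

Section 2 recalls the model. Section 3 states the algorithm and proves the upper bounds. Section 4 shows that the SVM block can be programmed. It uses three classical tools: linear encodings of Boolean computation [9], Balas's formulation of a union of polytopes [10], and exact regularization of linear programs [11]. Section 5 proves the lower bounds.

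## 2 Formulation

Let $\mathbb N_K=\{1,\dots,K\}$, $\mathbb H=\{-1,1\}$ and $[u]_+=\max\{0,u\}$. There are $N$ samples $x_n$, of which $U$ are unlabeled. Each sample has an *assignment* $l_n\in\mathbb N_G$. For a labeled sample this is its class, and otherwise it is a variable. The *codebook* $(\mu_{g,b})\in\mathbb H^{G\times B}$ has one codeword per row and one *column* per bit.

We use a single kernel with feature map $\phi$, so the kernel-weight block of [1] is trivial. Bit $b$ is the sign of $f_b(x)=\langle w_b,\phi(x)\rangle+\beta_b$, and the objective of [1] is
$$F=\sum_{b}\Big(\tfrac12\|w_b\|^2+C\sum_n[1-\mu_{l_n,b}f_b(x_n)]_+\Big),\qquad C>0.$$

The *size* of a data set is its number of samples plus its dimension. We call it *plain* if its samples are a common positive multiple of integer vectors with entries in $[-4,4]$.

## 3 Learning Algorithm

The algorithm minimizes $F$ exactly over three kinds of blocks.

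**Assignment step.** Each unlabeled $x_n$ is assigned to a class $g$ minimizing $\sum_b[1-\mu_{g,b}f_b(x_n)]_+$.

**SVM step for bit $b$.** The function $f_b$ is retrained on the labels $\mu_{l_n,b}$.

**Column step for bit $b$.** Each $\mu_{g,b}$ becomes the sign of $\sum_{n:\,l_n=g}\psi(f_b(x_n))$. Here $\psi(u)=[1+u]_+-[1-u]_+$, which is odd and increasing, with $\psi(1)=2$.

An *update* of a bit is its SVM step followed by its column step. An *iteration* updates bits $1,\dots,B$ in order. The text of [1] performs the assignment step once per iteration; we place it at the start and call this Schedule I. The pseudo-code of [1] performs it before each update, which we call Schedule II.

We assume that discrete variables keep their values in a tie, and that the SVM solver always returns the same solution for the same labels. The lower bounds need neither convention. An iteration is *active* if it changes a codeword or an assignment, and $T$ denotes the number of active iterations.

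**Proposition 1.** *If $U=0$, then $T\le2^{G-1}-1$. For any $U$,*
$$T\le G^U\binom{2^{G-1}+B-1}{B}\ \text{ under Schedule I},\qquad T\le G^U\binom{2^GG^U+B-1}{B}\ \text{ under Schedule II}.$$

*Proof.* If $U=0$, the columns evolve independently. A change of a column strictly lowers its optimal SVM value. This value is invariant under negating the column, so it takes at most $2^{G-1}$ values. A column that survives one update never changes again.

Under Schedule I, let $s_t$ be the codebook and assignments after the assignment step of iteration $t$, and let $J(s)=\min_fF(f,s)$. If $s_{t+1}\ne s_t$, then $J(s_{t+1})<J(s_t)$. If $s_{t+1}=s_t$, nothing changes again. Hence $T$ is at most the number of values of $J$. The bound follows because $J$ is invariant under permuting and negating columns.

Under Schedule II, an update determines the pair consisting of $f_b$ and the new column from the old column and the current assignments. There are thus at most $2^GG^U$ such pairs. At the end of an iteration, $F$ depends only on the multiset of the $B$ pairs and on the assignments, and it strictly decreases in every active iteration. ∎

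Long runs require $C$ times the smallest eigenvalue of the kernel matrix to be small.

**Proposition 2.** *If the kernel matrix has smallest eigenvalue $\lambda>0$, then $T\le1+2BN/(C\lambda)$ under Schedule I.*

*Proof.* If $s_{t+1}\ne s_t$, the hinge loss has dropped with $f$ fixed. So in some bit $b$, a sample whose label $y$ satisfied $yf_b(x_n)<0$ has had its label reversed. Its coefficient in the dual expansion of $w_b$ was $yC$. After retraining, the coefficient is zero or has the opposite sign. Hence $w_b$ moves by at least $C\sqrt\lambda$, and strong convexity in $w_b$ gives $J(s_{t+1})\le J(s_t)-C^2\lambda/2$. Finally, $0\le J\le CBN$. ∎

## 4 Insights into the SVM Block

From here on the kernel is linear. We first show that an SVM on plain data can solve any bounded linear program, with some of its labels selecting the objective.

**Lemma 1.** *Let $Q=\{q:Aq\le c\}$ be a nonempty bounded polyhedron with integer data and distinguished coordinates $q_0,\dots,q_K$, and let $C>0$. There is a plain data set, consisting of multisets $X_+,X_-$ and points $\xi_0,\dots,\xi_K$, of size polynomial in the encoding length of $(A,c)$. There is also $\kappa>0$ with $\kappa|q_g|<1$ on $Q$, such that the following holds for every $y\in\mathbb H^K$.*

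*Put $y_0=1$, label $X_\pm$ by $\pm1$, and label $\xi_g$ by $y_g$. Then the SVM has a unique solution $f$, and:*

1. *$f\ge1$ on $X_+$ and $f=-1$ on $X_-$, each of which has at least eight samples;*
2. *$f(\xi_g)=\kappa q_g$ for all $g$, where $q$ maximizes $\sum_{g=0}^Ky_gq_g$ over $Q$.*

*Proof.* Multiplying all samples by $\rho$ is equivalent to multiplying $C$ by $\rho^2$. We may therefore take $C=1/(8(K+1))$.

We may also assume that $A$ and $c$ have entries in $\{0,\pm1\}$. Indeed, add a variable fixed at $1$, form doublings through equations $z'=z$ and $z''=z+z'$, and expand each coefficient in binary. This preserves boundedness and has polynomial cost.

Let $d$ be the resulting number of variables and let $H=d!$. Cramer's rule gives three facts.

- All coordinates on $Q$ are at most $H$ in absolute value.
- The objective values of two vertices are equal or differ by at least $H^{-2}$.
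- If $r$ is a nonnegative combination of certain rows of $A$, it is such a combination with total weight at most $H\|r\|_1$. For this, first pass to linearly independent rows by Carathéodory's theorem.

**An auxiliary quadratic program.** Let $L$ be the least integer with $\epsilon:=4^{-L}\le C/(100dH^4)$. Consider vectors $v=(u,t,s)$ satisfying
$$
\begin{aligned}
&4s_1=1,\qquad 4s_k=s_{k-1}\quad(2\le k\le2L),\\
&Au\le s_{2L}\,c,\\
&4t_{g,1}=u_g,\qquad 4t_{g,k}=t_{g,k-1}\quad(0\le g\le K,\ 2\le k\le L).
\end{aligned}\tag{1}
$$
They correspond to the points $q\in Q$ through $u=\epsilon^2q$, and then $t_{g,L}=\epsilon^3q_g$. Put $\kappa=\epsilon^3$, so that $\kappa H<1$.

Let $v^*$ minimize $\frac12\|v\|^2-C\sum_gy_gt_{g,L}$ subject to (1). Up to a constant and a positive factor, this objective is
$$\frac{\epsilon}{2C}\sum_i\omega_iq_i^2-\sum_gy_gq_g,\qquad1\le\omega_i\le2.$$
A point of $Q$ that is not optimal for the linear program can be written as $(1-\theta)q'+\theta q''$. Here $\theta>0$, $q'$ is optimal, and $q''$ is a convex combination of nonoptimal vertices. Moving to $q'$ improves the linear term by at least $\theta H^{-2}$. It raises the quadratic term by at most $4dH^2\epsilon\theta/C<\theta H^{-2}$. Hence $v^*$ corresponds to an optimal $q$.

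**Small multipliers.** Write (1) as inequalities $\langle a_i,v\rangle\le\eta_i$, with $\eta_i\in\{0,\pm1\}$ and two inequalities per equation. Let $e_g$ be the unit vector of coordinate $t_{g,L}$. There are multipliers $\lambda_i\ge0$, supported on tight constraints, with
$$\sum_i\lambda_ia_i=C\sum_gy_ge_g-v^*.\tag{2}$$
We claim that they can be chosen with $\sum_i\lambda_i\le1/5$.

For each equation keep only its net, signed multiplier. Along any chain of equations in (1), these satisfy a system $4\nu_k-\nu_{k+1}=r_k$, with $\nu=0$ past the end of the chain. This system is solvable for every $r$, and
$$\|\nu\|_1\le\tfrac13\|r\|_1,\qquad\nu_1=\sum_k4^{-k}r_k.$$

Let $\Delta=\|u^*\|_1+\|t^*\|_1\le2dH\epsilon^2\le\epsilon/50$. For the $t$-chains, $r$ is the corresponding part of the right side of (2). Their multipliers therefore total at most $(1/8+\Delta)/3$.

Let $\lambda^A$ be the multipliers of $Au\le s_{2L}c$. The $u$-coordinates of (2) and the formula for $\nu_1$ give
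$$\|A^T\lambda^A\|_1\le\Delta+(K+1)C\epsilon\le\epsilon.$$
Replace $\lambda^A$ by a nonnegative vector with the same image under $A^T$, no larger support, and total weight at most $H\epsilon\le1/100$. This affects (2) only in coordinate $s_{2L}$. Solving the $s$-chain again restores (2), with total weight at most $(1/3+1/100)/3$. The three totals add up to less than $1/5$.

**The data.** Add one leading coordinate. Let $\xi_g=(0,e_g)$. Let $X_-$ consist of $1/C$ copies of $(-1,0)$. Let $X_+$ consist of $1/C$ copies of $(1,0)$ and of each point $(1+\eta_i,-a_i)$. This data set is plain, and it has polynomial size since $L=\mathcal O(d\log(2d))$.

The function $f$ with $w=(1,v^*)$ and $\beta=0$ satisfies both assertions. To prove it optimal we give dual weights. Each $\xi_g$ gets weight $C$, as required by $|f(\xi_g)|<1$. The copies of $(1+\eta_i,-a_i)$ share weight $\lambda_i$ equally; they have $f=1$ whenever $\lambda_i>0$. The copies of $(\pm1,0)$ share weight $\alpha_\pm$ equally, where
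$$\alpha_++\alpha_-=1-\sum_i\lambda_i(1+\eta_i),\qquad\alpha_+-\alpha_-=-\sum_i\lambda_i-C\sum_gy_g.$$
The sum lies in $[3/5,1]$, and the difference has absolute value at most $1/5+1/8$. Thus $0<\alpha_\pm<1$, and all individual weights lie in $[0,C]$.

These two equations and (2) are the SVM's stationarity conditions, so $f$ is optimal. Strict convexity makes $w$ unique. The copies of $(1,0)$ have weights strictly between $0$ and $C$, which forces $\beta=0$. ∎

We now turn the SVM into a walker on the cube $\mathbb H^K$. A *move* $(j,z)$ is the edge in direction $j$ oriented toward the vertex $z$. It is *available* at both of its endpoints. Playing it leads to $z$, so playing it at $z$ means staying in place. A *program* gives each move two nonnegative integers $V_+$ and $V_-$. The move's *vote* is $V_+-V_-$.

**Proposition 3.** *Let $C>0$, and let a program on $\mathbb H^K$ be computed by a Boolean circuit. There is a plain data set, of size polynomial in $K$ and the circuit size, consisting of two "anchor" classes, $K$ one-sample classes and one further sample $\xi_*$. There is also $\kappa>0$, with $\kappa|V_+-V_-|<1$ for every move, such that the following holds.*

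*Suppose column $b$ is $+1$ on the first anchor, $-1$ on the second, and $y$ on the other classes. Suppose $\xi_*$ is assigned to the anchor with entry $\sigma$, and a unique move $(j,z)$ maximizes $V_\sigma$ among those available at $y$. Then the SVM solution is unique. Updating bit $b$ keeps the anchor entries and replaces $y$ by $z$, without ties, and*
$$f_b(\xi_*)=\kappa\,\big(V_+(j,z)-V_-(j,z)\big).$$

*Proof.* Take a circuit with $S$ NAND gates whose output bits are distinct gates, and put $\tau=4^{-S}$.

For $j\in\mathbb N_K$ and $\zeta\in\mathbb H$, define a polytope $Q_{j,\zeta}$ as follows. Let $z\in[-1,1]^K$ with $z_j=\zeta$. The circuit's inputs are the bits of $j$ and the numbers $(1+z_g)/2$. A gate with inputs $a,a'$ has a variable $o\in[0,1]$ with
$$o\ge1-a,\qquad o\ge1-a',\qquad o\le2-a-a'.$$
Let $\tilde V_\pm$ be the binary-weighted sums of the output variables. The distinguished coordinates are
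$$q_g=z_g\ \ (g\in\mathbb N_K\setminus\{j\}),\qquad q_j=\frac{\tau\zeta}4,\qquad q_0=\frac\tau2(\tilde V_++\tilde V_-),\qquad q_*=\frac\tau2(\tilde V_+-\tilde V_-).$$
With $D=\sum_{g\ne j}|z_g-y_g|$, we have
$$q_0+\sum_{g=1}^Ky_gq_g+\sigma q_*=K-1-D+\tau\big(\tilde V_\sigma+y_j\zeta/4\big).\tag{3}$$

The pair $(j,\zeta)$ specifies one of the $2K$ moves available at $y$. Compare the variables with the exact evaluation of the circuit on that move. Each input is off by at most $D/2$, and a gate is off by at most the sum of the errors of its inputs. Thus each gate is off by at most $2^SD/2$, and $\tau|\tilde V_\sigma-V_\sigma|\le D/2$.

It follows that (3) has a unique maximizer on $Q_{j,\zeta}$, namely the exact evaluation, where $D=0$. The values $V_\sigma$ are integers, so the term $\pm1/4$ cannot displace a unique best move. That move therefore gives the unique maximizer over the convex hull of all the $Q_{j,\zeta}$.

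Write these polytopes as $\{p:A_ip\le c_i\}$. Their convex hull is the projection onto $p$ of the bounded polyhedron [10]
$$p=\sum_ip_i,\qquad A_ip_i\le\theta_ic_i,\qquad\theta_i\ge0,\qquad\sum_i\theta_i=1.$$
Clear denominators and apply Lemma 1, with $*$ as the index $K+1$. The anchor classes are $X_+\cup\{\xi_0\}$ and $X_-$, and the other classes are $\{\xi_1\},\dots,\{\xi_K\}$.

Then $z_gf_b(\xi_g)>0$ for all $g\in\mathbb N_K$, and $f_b(\xi_*)$ is as stated after absorbing $\tau/2$ into $\kappa$. In the column step, each anchor has at least eight samples contributing at least $2$ each toward its present sign. At most two samples, $\xi_0$ and $\xi_*$, oppose that sign, each by less than $2$. So the anchor entries are kept. ∎

## 5 Worst-Case Instances

Let $\Gamma_k(0),\dots,\Gamma_k(2^k-1)$ be the reflected Gray code. It lists $\mathbb H^k$ so that consecutive vertices are adjacent, and both it and its inverse have polynomial-size circuits.

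### 5.1 Supervised Hash Learning Results

**Theorem 1.** *For $G\ge3$ and $C>0$, there is a plain, fully labeled data set with $G$ classes, of size polynomial in $G$, such that the following hold for the linear kernel and every $B$.*

1. *From a suitable codebook, the first $2^{G-2}-1$ iterations are active.*
2. *From a uniformly random codebook, the first $2^{G-3}$ iterations are active with probability at least $1-(3/4)^B$.*

*Proof.* Let $K=G-2$. For $1\le t<2^K$, give the move from $\Gamma_K(t-1)$ to $\Gamma_K(t)$ the values $V_\pm=t$. Give all other moves the value $0$. Apply Proposition 3, and label $\xi_*$ with the first anchor class.

A column with anchor entries $(+1,-1)$ advances one position along the Gray code per iteration, until it reaches the end. This proves the first claim.

Negating a column negates its whole trajectory. A random column has opposite anchor entries with probability $1/2$, and its position, after normalizing the sign, is then uniform. So each column independently has at least $2^{K-1}$ steps left with probability at least $1/4$. ∎

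Together with Proposition 1, this shows that the supervised worst case is $\Theta(2^G)$.

### 5.2 Transductive Hash Learning Results

**Theorem 2.** *Let $B\ge4$, $G\ge3\lceil\log_2B\rceil+8$ and $C>0$. There is a plain data set with $G$ classes and exactly one unlabeled sample, of size polynomial in $B$ and $G$, with the following property. For the linear kernel and a suitable initialization, under either schedule, the first*
$$2^{(B-3)(G-\lceil\log_2B\rceil-5)}$$
*iterations are all active. Consequently, in this range, the maximum $T^*$ of $T$ over all single-kernel instances with $U=1$ and all initializations satisfies*
$$-6B-3G\ \le\ \log_2T^*-B(G-\log_2B)\ \le\ \begin{cases}2B+\log_2G&\text{(Schedule I)},\\ 3B+(B+1)\log_2G&\text{(Schedule II)}.\end{cases}$$

The idea is to let $B-3$ bits count the reassignments of the unlabeled sample modulo different primes, whose product is $P$. Each of these bits cycles, although the total objective must keep improving. The Chinese remainder theorem makes their values add up to the elapsed count plus a fluctuating multiple of $P$. One further bit cancels this multiple. It cannot see the other columns, so it finds the right amount by raising a bid until the sample changes class.

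*Proof.* The upper bounds follow from Proposition 1 and $\binom aB\le(ea/B)^B$. The lower bound on $T^*$ follows from the first assertion, which we now prove.

**Parameters.** Put $m=B-3$, $\ell=\lceil\log_2B\rceil$ and $k=G-2-\ell$. Then $k\ge2\ell+6\ge10$.

By Finsler's inequality [12], for every integer $x\ge2$ the interval $(x,2x]$ contains more than $x/(3\ln(2x))$ primes. For $x=2^{k-3}$, this is at least $2^{k/2-3}\ge2^\ell$. Choose distinct primes $p_1,\dots,p_m$ in $(2^{k-3},2^{k-2}]$, and let
$$P=\prod_bp_b>2^{(B-3)(G-\ell-5)}.$$

Choose $c_b$ with $c_bP/p_b\equiv1\pmod{p_b}$, and define
$$\varphi_b(t)=\frac P{p_b}\,(c_bt\bmod p_b)\in[0,P).$$
Then $\sum_b\varphi_b(t)\equiv t\pmod P$. Hence, for $0\le t<P$, there is $h(t)\in\mathbb N_m$ with
$$\sum_{b=1}^m\varphi_b(t)+Ph(t)=mP+t.\tag{4}$$
Finally, set
$$\sigma_t=(-1)^t,\qquad\delta=\frac1{6m+3},\qquad W=(m+1)(mP+1),\qquad W'=2(m+1)W.$$

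**The program.** The anchors have the all-plus and all-minus codewords. The sample $\xi_*$ is the unlabeled one; its *label* is the sign of the anchor to which it is assigned.

The other $G-2$ entries of a column consist of an $\ell$-entry *tag* and a $k$-entry *register*. The $B$ columns have distinct tags, and none of the moves listed below changes a tag. One program can therefore give each bit its own role. There are $m$ counters, one bidder and two guards.

Unlisted moves have $V_+=V_-=-W$. All values will be multiples of $\delta$ and at least $-W$. Adding $W$ and dividing by $\delta$ makes them nonnegative integers, preserves all comparisons, and rescales all votes equally. Each move of a counter or the bidder has a *phase* $\sigma\in\mathbb H$, and we list its values in the order $(V_\sigma,V_{-\sigma})$.

*Counters.* The register of counter $b$ lies on a cycle of length $4p_b$ in $\mathbb H^k$. To obtain one, follow $\Gamma_{k-1}(0),\dots,\Gamma_{k-1}(2p_b-1)$ with last entry $+1$, and return with last entry $-1$. Name the successive moves $\mathrm{hold}_0,\mathrm{offer}_0,\mathrm{hold}_1,\mathrm{offer}_1,\dots$, with indices modulo $2p_b$. Those with index $t$ have phase $\sigma_t$ and values
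$$\mathrm{hold}_t:\ \big(\varphi_b(t)+\delta,\ -W\big),\qquad\mathrm{offer}_t:\ \big(\varphi_b(t)+2\delta,\ \varphi_b(t+1)\big).$$
Comparing the two listed moves at each vertex gives the following rule.

> **(C)** Under label $\sigma_t$, a counter whose last move was $\mathrm{offer}_{t-1}$ plays $\mathrm{hold}_t$. It then plays $\mathrm{offer}_t$, and repeats that move in place for as long as the label is $\sigma_t$.

*Bidder.* Its states are $(\downarrow,\sigma,i,j)$ and $(\uparrow,\sigma,i,j)$, with $0\le i,j\le2m$. Two register entries encode the first two components along the four-cycle $(\downarrow,+),(\uparrow,+),(\downarrow,-),(\uparrow,-)$. Two Gray-coded fields of $\ell+1$ entries each store $(i,j)$ if $\sigma=+1$, and $(j,i)$ if $\sigma=-1$. This uses $2\ell+4\le k$ entries, and the rest are fixed.

Let $\pi(j)=P\lfloor j/2\rfloor$. The following moves have phase $\sigma$, and each changes exactly one entry.

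| Move | From | To | $V_\sigma$ | $V_{-\sigma}$ |
|---|---|---|---|---|
| switch | $(\uparrow,-\sigma,j,i)$ | $(\downarrow,\sigma,i,j)$ | $\pi(i)+\delta$ | $-W$ |
| down | $(\downarrow,\sigma,i,j+1)$ | $(\downarrow,\sigma,i,j)$ | $\pi(i)+(2m+1-j)\delta$ | $-W$ |
| turn | $(\downarrow,\sigma,i,0)$ | $(\uparrow,\sigma,i,0)$ | $\pi(i)+(2m+2)\delta$ | $-W$ |
| up | $(\uparrow,\sigma,i,j-1)$ | $(\uparrow,\sigma,i,j)$ | $\pi(i)+(2m+2+j)\delta$ | $\pi(j)$ |

At $(\downarrow,\sigma,i,j)$, the outgoing move has $V_\sigma=\pi(i)+(2m+2-j)\delta$, which beats the incoming moves. At $(\uparrow,\sigma,i,j)$ with $j<2m$, the outgoing up move has the largest $V_\sigma$.

At $(\uparrow,\sigma,i,j)$ with $j$ even, the outgoing switch has $V_{-\sigma}=\pi(j)+\delta$. Every other available move has $V_{-\sigma}\le\pi(j+1)=\pi(j)$. This gives a second rule.

> **(B)** Under label $\sigma$, a bidder at $(\uparrow,-\sigma,j,i)$ with $i$ even switches to $(\downarrow,\sigma,i,j)$. While the label remains $\sigma$, it lowers $j$ to $0$, turns, and raises $j$ toward $2m$, one move per update.

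*Guards.* Their non-anchor entries, tags included, are all $+1$ and all $-1$, respectively. Each guard has one listed move, which lies in a register direction and points into its state. The values $(V_+,V_-)$ are $(0,W')$ for the all-plus guard and $(W',0)$ for the all-minus guard. Under either label the guards stay in place, voting $-W'$ and $W'$.

With the primes and the constants hard-wired, the program needs only Gray decoding and arithmetic on $\mathcal O(BG)$-bit integers. Proposition 3 thus yields a plain data set of polynomial size.

**The assignment step.** Let $v_b$ be the vote of the last move of bit $b$. Since $f_b(\xi_*)=\kappa v_b\in(-1,1)$, the assignment step maximizes the score $\sum_b\mu_{g,b}v_b$.

The two anchors have opposite scores, and in these scores the guards cancel. The counters and the bidder have $|v_b|\le2W$, so every other class scores at most $-2W'+2(m+1)W<0$. Therefore $\xi_*$ always goes to an anchor. It receives label $\sigma$ whenever the *support*
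$$\Sigma_\sigma=\sum(V_\sigma-V_{-\sigma})$$
is positive, where the sum runs over the last moves of the counters and the bidder.

We need the support in two situations. Call hold, switch, down and turn moves *holding*. A holding move of phase $\sigma$ contributes at least $W$ to $\Sigma_\sigma$. An offer or up move of either phase contributes at least $-(mP+1)$. By the choice of $W$:

> **(H)** If some last move is holding, and all holding last moves have phase $\sigma$, then $\Sigma_\sigma>0$.

Next, let $0\le t\le P-2$. Suppose all counters last played $\mathrm{offer}_t$, and the bidder last moved up into $(\uparrow,\sigma_t,2h(t),j)$. Applying (4) at $t$ and $t+1$ gives
$$\Sigma_{\sigma_t}=P\big(h(t+1)-\lfloor j/2\rfloor\big)-1+(4m+2+j)\delta.\tag{5}$$
The last term lies strictly between $0$ and $1$. So (5) is positive for $j<2h(t+1)$ and negative for $j=2h(t+1)$.

**The run.** Define *checkpoint $t$* to be the situation of (5) with $j=2h(t+1)$ and label $\sigma_t$, just before an assignment step. Initialize the algorithm at checkpoint $0$, taking each $f_b$ to be the constant $\kappa v_b$. We show that checkpoint $t-1$ leads to checkpoint $t$ for $1\le t\le P-2$.

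By (5), the assignment step at checkpoint $t-1$ changes the label to $\sigma_t$. While this label persists, the bits follow (C) and (B), and the bidder's component $i$ equals $2h(t)$ from its switch onward. The label persists through three periods.

1. Until a counter or the bidder is updated, the votes are those that selected $\sigma_t$.
2. From then until the bidder's first up move, (H) applies. Indeed, the first of these bits to be updated plays a holding move. Updates are cyclic, so the bidder switches before any counter is updated twice, and it then holds until its first up move. No holding move remains from the preceding phase.
3. The bidder's first up move comes no earlier than its fifth update, because $2h(t-1)\ge2$. By then every counter has played $\mathrm{offer}_t$. Thus (5) applies, and the label persists until $j$ reaches $2h(t+1)$.

Under either schedule, an assignment step occurs before the bidder's next update. Until then the other bits only repeat their moves. The algorithm is therefore at checkpoint $t$.

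The bidder changes its column in every iteration of this run, and it makes at least six moves between consecutive checkpoints. Hence the first $6(P-2)\ge P$ iterations are active. ∎

**Remark.** Both theorems also hold for a Gaussian kernel, with a sufficiently large bandwidth $\varsigma$ and with $C$ replaced by $\varsigma^2C$. For this kernel, $\varsigma^2\|\phi(x)-\phi(x')\|^2\to\|x-x'\|^2$. So the rescaled feature vectors converge to the samples after rigid motions, which do not affect an SVM with a free offset. The limiting convex problems have unique minimizers, so their solutions are the limits of the Gaussian ones. The runs above depend on only finitely many strict inequalities between these solutions' values.

## 6 Conclusions

For single-kernel \*SHL with exact block minimization, the worst-case number of active iterations is $\Theta(2^G)$ on labeled data. With one unlabeled sample it is $2^{(1+o(1))B(G-\log_2B)}$, as $B\to\infty$ with $G\ge3\lceil\log_2B\rceil+8$. The polynomial cost per iteration in [1] therefore cannot be extended to a polynomial bound on the time until the codebook stabilizes, even for data with bounded integer entries. In the stated range, counting codebooks already gives the right leading exponent.

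The examples are adversarial. They have growing dimension, many one-sample classes and exponentially small decision values, so they do not apply to runs stopped at a fixed numerical tolerance. Whether the bound of Theorem 2 can be attained from a random codebook remains open.
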